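# A Lenstra-type theorem for mixed variational inequalities with integer variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider mixed variational inequalities on the points of a rational polytope whose first $n$ coordinates are integers. For a monotone Lipschitz cost mapping and a convex Lipschitz mixed term, we give an algorithm that finds an $\varepsilon$-solution or certifies that no exact solution exists. For fixed $n$, its running time is polynomial in the input size, the number of continuous variables and $\log(1/\varepsilon)$. With an extra factor $\kappa^n$, it extends to a nonmonotone class with condition number $\kappa$, which contains smooth strongly monotone games. The exponent of $\kappa$ is optimal in the oracle model. Without a bound on $\kappa$, solvability is NP-complete for three integer variables, even for affine-quadratic problems with a strongly monotone continuous relaxation.

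**Keywords:** Mixed variational inequality, integer programming in fixed dimension, pure Nash equilibrium, oracle complexity

**MSC Classification:** 90C33, 90C11, 90C60, 91A10

## 1 Introduction

In what follows, $\|\cdot\|$ is the Euclidean norm and $P\subset\mathbb R^{n+d}$ is a polytope given by rational inequalities of total encoding length $\langle P\rangle$. We put $C:=P\cap(\mathbb Z^n\times\mathbb R^d)$. Given $F:P\to\mathbb R^{n+d}$ and $g:P\to\mathbb R$, we study the problem

$$\text{Find } x^*\in C \text{ such that } \langle F(x^*),y-x^*\rangle+g(y)-g(x^*)\ge0\quad\forall y\in C.\tag{MVI}$$

A point of $C$ is an *$\varepsilon$-solution* if it satisfies these inequalities with $-\varepsilon$ in place of $0$. The problem describes equilibria with indivisible decisions, and it may have no solution.

Thang, Le and Thuy [1] treat mixed variational inequalities on nonconvex sets when $F$ and $g$ are increasing in the componentwise order. Their branch-reduce-and-bound method assumes that a solution exists, and it comes with no complexity bound. They propose discrete variational inequalities as the next target. We ask when such problems can be solved, or shown to be unsolvable, in polynomial time.

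Two extreme cases are well understood. If $n=0$ and the problem is monotone, the ellipsoid method applies [2–4]. If $F\equiv0$ and $g$ is convex, Lenstra's theorem and its extensions give polynomial time for fixed $n$ [5–8].

Less is known when both features are present. In variable dimension, the existence of a pure equilibrium in an integer programming game is $\Sigma_2^p$-complete [9]. General methods rely on branching, cutting planes or convexification [10–13]. The closest fixed-dimension result that we know is due to Köppe, Ryan and Queyranne [14]. It concerns payoffs that are differences of piecewise linear convex functions, so it does not cover even the bilinear interaction of a Cournot market.

The two extreme cases do not combine directly, because the gap function of (MVI) need not be convex and Minty's reformulation fails on discrete sets. For $F(x)=x-\frac12$, $g=0$ and $C=\{0,1\}$, both points satisfy Minty's inequality and neither is a solution.

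Our results are the following.

- **Monotone problems.** If $F$ is monotone and Lipschitz and $g$ is convex and Lipschitz, an $\varepsilon$-solution or a certificate of unsolvability can be found in time $(n+1)^{O(n)}$ times a polynomial (Theorem 8).
- **Games.** In games, $F$ is usually not monotone even when $F+\nabla g$ is. Conditions (B1)–(B4) below allow this and measure it by a number $\kappa$. The same algorithm then works with an extra factor $\kappa^n$. In the strongly monotone case there are at most $(\lfloor2\kappa\rfloor+1)^n$ solutions, and this bound is attained (Theorem 5).
- **Lower bounds.** The factor $\kappa^n$ is necessary in the oracle model (Theorem 10). For explicit data and unrestricted $\kappa$, solvability is NP-complete with $n=3$ and $d=0$ (Theorem 11). It is NP-complete in dimension four under the order assumptions of [1] (Corollary 12).

The main idea is to split $C$ into residue classes. Inside one class, the problem behaves like a monotone one. Congruence arguments are classical in integer convexity, for instance in proofs of Doignon's theorem [15]. Our cut evaluates the mapping at an auxiliary point, as in the extragradient method [16] and its ellipsoid version [4]. Our search procedure is a variant of the methods in [17, 18].

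Section 2 introduces the assumptions and the residue classes. Section 3 presents the algorithm, and Section 4 the lower bounds. Section 5 applies the results to games and to the two oligopoly models of [1].

## 2 Residue class approach

We use two standard results.

**Proposition 1** ([5, Section 5], [6]; see also [8]) *A rational mixed-integer linear program over a polytope, with $n$ integer variables, can be solved in time $(n+1)^{O(n)}$ times a polynomial in its encoding length.*

**Proposition 2** ([7, Theorem 6.4.1]) *Let $Q\subseteq\mathbb R^d$ be defined by inequalities, each of encoding length at most $\varphi$. Suppose that an oracle either confirms that a rational point belongs to $Q$ or returns a defining inequality that the point violates. Then one can find a point of $Q$, or conclude that $Q=\emptyset$, in time polynomial in $d$ and $\varphi$.*

To cover games as well, we work with the problem

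$$\text{Find } x^*\in C\text{ such that } f(x^*,y)\ge0\quad\forall y\in C,\tag{EP}$$

where

$$f(x,y)=h(x,y)+R(x,y),\qquad h(x,y):=\langle G(x),y-x\rangle+g_0(y)-g_0(x).$$

Its $\varepsilon$-solutions are defined as before. Problem (MVI) has this form whenever $g=g_0+g_1$ with $g_1$ differentiable. One takes

$$G=F+\nabla g_1,\qquad R(x,y)=g_1(y)-g_1(x)-\langle\nabla g_1(x),y-x\rangle.\tag{1}$$

Let $q$ be a positive semidefinite quadratic form, possibly zero, and let $\kappa,L\ge1$. The following conditions are required for all $x,y,z\in P$.

**(B1)** The mapping $G$ is $L$-Lipschitz. The function $g_0$ is convex on $P$ and has a subgradient $\xi(x)$ at $x$ with $\|\xi(x)\|\le L$. Moreover, $\|G(x)\|\le L$, $\|x\|\le L/2$ and $q(x-y)\le L$.

**(B2)** $\kappa\langle G(x)-G(y),x-y\rangle\ge q(x-y)$.

**(B3)** $R(x,y)\le q(y-x)$ and $|R(x,z)-R(y,z)|\le L\sqrt{q(x-y)}$.

**(B4)** The function $f(x,\cdot)$ is convex on $P$. Its values, and subgradients of norm at most $2L$, are available.

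The data are accessed through oracles. On rational queries, the oracles return rational answers of polynomial encoding length. The algorithm knows $\kappa$ and $L$, but it does not need $q$. Only $\log L$ will enter the running time.

**Remark 3** (i) If $F$ is monotone and Lipschitz and $g$ is convex and Lipschitz, all four conditions hold with $g_1=0$, $q=0$, $\kappa=1$ and a suitable $L$.

(ii) If $R(x,y)=q(y-x)$, then (B3) follows from (B1) for $L\ge4$, because $\sqrt q$ is a seminorm.

(iii) If $q$ is positive definite, the second part of (B3) only asks that $R$ be uniformly Lipschitz in its first argument. □

For a positive integer $p$, we write $x\equiv y\pmod p$ if the first $n$ coordinates of $x-y$ are divisible by $p$. This relation splits $C$ into at most $p^n$ *residue classes*.

**Lemma 4** *Suppose that* (B1) *and* (B3) *hold. If $x^*$ solves* (EP), *$y\in C$ and $y\equiv x^*\pmod p$, then*

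$$h(x^*,y)\ge-\frac1p\,q(y-x^*).$$

*Proof* The point $y'=x^*+(y-x^*)/p$ belongs to $C$. Since $h(x^*,\cdot)$ is convex and vanishes at $x^*$,

$$0\le f(x^*,y')\le h(x^*,y')+q(y'-x^*)\le\frac1p\,h(x^*,y)+\frac1{p^2}\,q(y-x^*).\qquad\square$$

**Theorem 5** *Suppose that* (B1)–(B3) *hold and $q$ is positive definite. Then for each integer $p>2\kappa$, every residue class modulo $p$ contains at most one solution. Hence* (EP) *has at most $(\lfloor2\kappa\rfloor+1)^n$ solutions. For every $n\ge1$ and $\kappa\ge1$, some instance of* (MVI) *attains this bound.*

*Proof* Let $x\equiv y\pmod p$ be solutions. By (B2) and Lemma 4,

$$\frac1\kappa\,q(x-y)\le\langle G(x)-G(y),x-y\rangle=-h(x,y)-h(y,x)\le\frac2p\,q(x-y).$$

Therefore $x=y$.

For sharpness, take $d=0$, $P=[0,\lfloor2\kappa\rfloor]^n$ and $g=g_1=q=\|\cdot\|^2$. Let $G_i(x)=x_i/\kappa-1$, and define $F$ by (1). The conditions hold for a suitable $L$, and $|G_i|\le1$ on $P$. Thus $f(x,x+z)=\sum_i(G_i(x)z_i+z_i^2)\ge0$ for every feasible integer step $z$, so all points of $C$ are solutions. □

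## 3 Cutting plane algorithm

In this section $\kappa$, $L$ and $1/\varepsilon$ are positive integers, which can be arranged by rounding up. We put

$$p:=4\kappa,\qquad\Sigma:=\langle P\rangle+\log(\kappa L/\varepsilon).$$

### 3.1 Cutting operation

A point with a profitable deviation can be separated, with a definite margin, from all solutions in its residue class. The deviation itself may lie in any class.

**Lemma 6** *Suppose that* (B1)–(B3) *hold. Let $y,z\in C$ satisfy $f(y,z)\le-\eta$, where $0<\eta\le1$. Put*

$$t=\frac{\eta}{6\kappa L^3},\qquad w=y+t(z-y),\qquad a=G(w)+\xi(y).$$

*Then every solution $x^*\equiv y\pmod p$ satisfies*

$$\langle a,x^*-y\rangle\le-\frac{\eta^2}{12\kappa L^3}.$$

*Proof* Let $\rho=\sqrt{q(y-x^*)}$ and

$$\ell(x):=\langle G(w),x-w\rangle+g_0(x)-(1-t)g_0(y)-tg_0(z).$$

The function $\ell$ is convex, and $a$ is a subgradient of $\ell$ at $y$. Applying (B2) to $x^*$ and $w$ gives

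$$\ell(x^*)\le-(1-t)h(x^*,y)-t\,h(x^*,z)-\frac1\kappa\,q(x^*-w).\tag{2}$$

We estimate the three terms on the right. Lemma 4 gives $-(1-t)h(x^*,y)\le\rho^2/(4\kappa)$. Since $f(x^*,z)\ge0$, condition (B3) gives

$$-h(x^*,z)\le R(x^*,z)\le R(y,z)+L\rho.$$

Finally, $\rho^2\le2q(x^*-w)+2t^2q(z-y)$, so $q(x^*-w)\ge\rho^2/2-t^2L$.

Substituting these estimates in (2) and maximizing over $\rho$, we obtain

$$\ell(x^*)\le tR(y,z)+tL\rho-\frac{\rho^2}{4\kappa}+t^2L\le tR(y,z)+t^2(\kappa L^2+L).\tag{3}$$

On the other hand, $h(y,z)\le-\eta-R(y,z)$ and $\|z-y\|\le L$. Hence

$$\ell(y)=-t\,h(y,z)-t\langle G(w)-G(y),z-y\rangle\ge t\eta+tR(y,z)-t^2L^3.\tag{4}$$

The terms $tR(y,z)$ cancel when (4) is subtracted from (3). Therefore

$$\langle a,x^*-y\rangle\le\ell(x^*)-\ell(y)\le-t\eta+3\kappa L^3t^2=-\frac{\eta^2}{12\kappa L^3}.\qquad\square$$

The margin allows us to round the cut. Suppose that $y\in P$, $\|a\|\le2L$, $0<\delta\le1$, and $\langle a,x-y\rangle\le-\delta$ for all $x$ in a set $T\subseteq P$. Let $N=\lceil2L(n+d)/\delta\rceil$. Round each coordinate of $a$ to a nearest multiple of $1/N$, and call the result $\tilde a$. Let $\beta$ be the largest multiple of $1/N$ strictly below $\langle\tilde a,y\rangle$.

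We have $\langle\tilde a,x-y\rangle\le-\delta/2\le-1/N$ on $T$. Thus the *rounded cut*

$$\langle\tilde a,x\rangle\le\beta\tag{5}$$

holds on $T$ and is violated by $y$. Its encoding length is polynomial in $n+d$ and $\log(2L/\delta)$, whatever the encoding length of $y$.

### 3.2 Search process

Lemma 6 supplies cuts only at points of $C$, so we need a search that queries no other points. A *test* is a procedure that takes a rational $y\in C$ and either accepts it or returns an inequality of encoding length at most $\varphi$ that $y$ violates. Nothing is assumed about the set of accepted points.

**Lemma 7** *Given a test, one can find either an accepted point or a list of returned inequalities with no common solution in $C$. This takes time $(n+1)^{O(n)}\operatorname{poly}(\langle P\rangle,\varphi)$, and all queries have encoding length $\operatorname{poly}(\langle P\rangle,\varphi)$. If only calls to the test are counted, $2^n\operatorname{poly}(\langle P\rangle,\varphi)$ calls suffice.*

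*Proof* We stop as soon as a point is accepted. Let $K$ be the intersection of $P$ with all inequalities returned so far, and let $\pi(K)$ be its projection onto the first $n$ coordinates.

*Removing a fiber.* Let $u\in\pi(P)\cap\mathbb Z^n$. We claim that in polynomial time we can reach either an accepted point or $u\notin\pi(K)$. For $d=0$, one call suffices.

For $d\ge1$, run the algorithm of Proposition 2 in the continuous variables $v$. Answer a query $v$ with a violated inequality of $P$ if $(u,v)\notin P$, and with the output of the test at $(u,v)$ otherwise. After substituting $u$, all answers have polynomially bounded encoding length.

At every moment, these answers are legitimate for the polytope $Q$ defined by the fiber of $P$ and the inequalities returned during this run. Hence the run ends within the polynomial bound. (The ellipsoid method is used in the same way in [19].) If the run outputs a point, we query that point once more. Any violated inequality could be added to $Q$ without invalidating an earlier answer, and this would make the output wrong. So the point is accepted. Otherwise $Q=\emptyset$, and $u\notin\pi(K)$.

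This proves the lemma for $n=0$, and we now assume $n\ge1$.

*Choosing the fiber.* Let $m=n+1$. We treat the $m^n$ cosets of $m\mathbb Z^n$ in turn. Let $U$ be the set of points of the current coset that lie in $\pi(K)$. By Proposition 1, we can optimize linear functions over $U$. If $U=\emptyset$, we pass to the next coset.

Otherwise choose $v_0\in U$. Having chosen $v_0,\dots,v_{i-1}$, take a rational basis of the linear functions that are constant on these points. If every function in the basis is constant on $U$, stop and put $k=i-1$. If not, take one that is nonconstant on $U$, call it $c_i$, and choose $v_i\in U$ attaining

$$\omega_i:=\max_{v\in U}|c_i(v-v_0)|>0.$$

The simplex $\Delta=\operatorname{conv}\{v_0,\dots,v_k\}$ has the same affine hull as $Y=\operatorname{conv}U$. The matrix $(c_i(v_l-v_0))_{i,l=1}^k$ is triangular with diagonal entries $\pm\omega_i$. In the coordinates $c_i(\cdot-v_0)$, the simplex has volume $\prod_i\omega_i/k!$, while $Y$ lies in a box with sides $2\omega_i$. Consequently,

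$$\operatorname{vol}_k\Delta\ge\frac{\operatorname{vol}_kY}{2^kk!}.\tag{6}$$

The point

$$u=v_0+\frac1m\sum_{i=1}^k(v_i-v_0)$$

is integral, and all its barycentric coordinates in $\Delta$ are at least $1/m$. We remove its fiber and repeat.

*Counting the rounds.* If $k=0$, the new set $U$ is empty. Suppose that $k\ge1$ and that the new convex hull $Y'$ is nonempty. Since $u\notin Y'$, some linear function $\lambda$ satisfies $\lambda<\lambda(u)$ on $Y'$. Let the vertex $v_l$ minimize $\lambda$ over $\Delta$. The simplex $u+\frac1m(\Delta-v_l)$ lies in $\Delta$, and $\lambda\ge\lambda(u)$ on it. It is therefore disjoint from $Y'$, and (6) gives

$$\operatorname{vol}_kY'\le\Big(1-\frac1{(2m)^n\,n!}\Big)\operatorname{vol}_kY.$$

A $k$-dimensional polytope with integer vertices has $k$-volume at least $1/k!$, and all volumes here are at most $2^{\operatorname{poly}(\langle P\rangle)}$. Hence the dimension drops within $(2m)^nn!\operatorname{poly}(\langle P\rangle)$ rounds. Summing over dimensions and cosets gives $(n+1)^{O(n)}\operatorname{poly}(\langle P\rangle)$ rounds. Each round adds polynomially many inequalities, so Proposition 1 gives the stated time. At the end, $\pi(K)\cap\mathbb Z^n=\emptyset$.

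*Counting only the calls.* Here we use the centerpoint rule of [18]. Let $U=\pi(K)\cap\mathbb Z^n$ be nonempty, and consider its subsets with more than $(1-2^{-n})|U|$ elements. Any $2^n$ of them have a common point.

Doignon's theorem [15] states that finitely many convex sets in $\mathbb R^n$ have a common integer point if any $2^n$ of them do. So some integer point $u$ lies in the convex hull of each of these subsets. Removing its fiber leaves at most $(1-2^{-n})|U|$ points. Thus $2^n\operatorname{poly}(\langle P\rangle)$ removals suffice. □

### 3.3 Algorithm

As in [1], the basic subproblem is a best response computation. We need it only approximately.

**(S)** Given $y\in C$, either find a rational $z\in C$ with $f(y,z)\le-\varepsilon/2$, or certify that $y$ is an $\varepsilon$-solution.

**Algorithm 1** A cutting plane algorithm for (EP)

**Step 1.** Choose a vector $r\in\{0,\dots,p-1\}^n$ that has not been treated. If none remains, report that (EP) has no solution.

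**Step 2.** Write the integer variables as $r+pu'$, and apply Lemma 7 in the variables $u'$ with the following test. At a query $y$, solve (S).

(i) If $y$ is certified, accept it and terminate with output $y$.

(ii) Otherwise compute $a$ from Lemma 6 with $\eta=\varepsilon/2$, and return the rounded cut (5) with $\delta=\varepsilon^2/(48\kappa L^3)$.

**Step 3.** Discard the cuts and go to Step 1.

**Theorem 8** *Suppose that* (B1)–(B3) *hold.*

(i) *Algorithm 1 either returns an $\varepsilon$-solution or correctly reports that* (EP) *has no solution. With an oracle for* (S), *it runs in time*

$$\kappa^n\,(n+1)^{O(n)}\operatorname{poly}(\Sigma),\tag{7}$$

*where the degree of the polynomial is an absolute constant.*

(ii) *If* (B4) *also holds, no oracle for* (S) *is needed, and the total time is still of the form* (7).

(iii) *Under* (B1)–(B4), *a variant with unrestricted internal computation uses at most $(16\kappa)^n\operatorname{poly}(\Sigma)$ evaluations of the data.*

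*In particular,* (ii) *holds with $\kappa=1$ for* (MVI) *with $F$ monotone and Lipschitz and $g$ convex and Lipschitz.*

*Proof* (i) A returned point is an $\varepsilon$-solution by construction. Suppose that a solution $x^*$ exists. By Lemma 6, it satisfies every cut generated in its residue class. The search in that class therefore cannot end with an infeasible list, so the algorithm does not report unsolvability.

All cuts have encoding length $\operatorname{poly}(\Sigma)$, also after the change of variables. There are $(4\kappa)^n$ classes, and Lemma 7 gives (7).

(ii) To solve (S) at $y$, apply Lemma 7 to all of $C$ with the following test. Accept $z$ if $f(y,z)\le-\varepsilon/2$. Otherwise, a subgradient $a$ of $f(y,\cdot)$ at $z$ satisfies $\langle a,z'-z\rangle\le-\varepsilon/2$ for every $z'$ in

$$T=\{z'\in C\mid f(y,z')\le-\varepsilon\},$$

and we return the corresponding rounded cut. If no point is accepted, then $T=\emptyset$ and $y$ is an $\varepsilon$-solution. Thus (S) takes time $(n+1)^{O(n)}\operatorname{poly}(\Sigma)$, and its output has encoding length $\operatorname{poly}(\Sigma)$.

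(iii) Use the last assertion of Lemma 7 in both searches. □

**Remark 9** Suppose that $d=0$ and $f$ takes integer values on $C\times C$. Then $\varepsilon=1/2$ gives an exact decision procedure. If $q$ is also positive definite, running Step 2 on every class lists all solutions within the same bound, by Theorem 5. □

## 4 Lower bounds

We first show that the dependence on $\kappa$ in Theorem 8 has the right exponent.

**Theorem 10** *Let $n\ge1$, $\kappa\ge3$ and $N=\lfloor2\kappa/3\rfloor$. There is a family of instances of* (MVI) *with $d=0$, $P=[0,N]^n$ and a fixed $g$, satisfying* (B1)–(B4) *with $L$ polynomial in $n\kappa$, that has the following property. Every randomized algorithm that, with probability at least $2/3$, returns a $\frac14$-solution or correctly reports unsolvability needs at least $N^n/3$ evaluations of $F$ in the worst case.*

*Proof* Take $g(x)=g_1(x)=\sum_ix_i^3$ and $q=3N\|\cdot\|^2$. Then

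$$R(x,y)=\sum_i(y_i-x_i)^2(y_i+2x_i)\le q(y-x).$$

Define $F$ through (1) by

$$G(x)=3x-(1,\dots,1)+e(x)\,(1,0,\dots,0).$$

With $t_+=\max\{t,0\}$, the function $e$ is either

$$e_0(x)=\tfrac12-(1-x_1)_+\qquad\text{or}\qquad e_a(x)=e_0(x)-\big(\tfrac12-\|x-a\|\big)_+$$

for some $a\in\{1,\dots,N\}^n$.

The function $e_0$ is a nondecreasing function of $x_1$, and $e_a-e_0$ is $1$-Lipschitz. Hence $\langle G(x)-G(y),x-y\rangle\ge2\|x-y\|^2$, which gives (B2). The remaining bounds hold with $L$ polynomial in $nN$, and $g$ is convex on $P$.

For $x,x+z\in C$ we have

$$f(x,x+z)=\sum_iz_i(z_i+1)(3x_i+z_i-1)+e(x)z_1.$$

Each summand is nonnegative, because $x_i$ and $x_i+z_i$ are nonnegative integers. Since $e_a(a)=0$, the point $a$ solves the instance $e_a$.

The instance $e_0$ has no $\frac14$-solution. Indeed, the value $-\frac12$ is attained at $z=(-1,0,\dots,0)$ if $x_1\ge1$, and at $z=(1,0,\dots,0)$ if $x_1=0$.

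Thus the algorithm must report unsolvability with probability at least $2/3$ on $e_0$, and with probability at most $1/3$ on each $e_a$. The instances $e_0$ and $e_a$ differ only in the open ball of radius $\frac12$ about $a$, and these balls are disjoint. If at most $T$ evaluations are made, some ball is visited on $e_0$ with probability at most $T/N^n$. Therefore $T/N^n\ge1/3$. □

The obstruction persists for explicit data. We use the following theorem of Manders and Adleman [20]. Given integers $0\le a<b$ and $c\ge2$, it is NP-complete to decide whether $r^2\equiv a\pmod b$ for some integer $r$ with $0\le r\le c$.

**Theorem 11** *Deciding whether* (MVI) *has a solution is NP-complete for $n=3$ and $d=0$, when $P$ is a box, $F$ is affine and $g$ is a positive definite quadratic form, all with integer data. This remains true when $F+\nabla g$ is strongly monotone.*

*Proof* A candidate can be checked in polynomial time by solving (S) with $\varepsilon=1/2$. The procedure in the proof of Theorem 8(ii) does this without using (B2) or (B3). So the problem is in NP.

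Given $a,b,c$, write $x=(j,r,s)$ and $\lambda=a+bj$. Define

$$P=[-1,c^2]\times[-1,c]\times[0,c],$$

$$g(z)=M\big(z_2+(c+\tfrac12)z_1\big)^2+(z_3+cz_2)^2+z_1^2,$$

$$G(x)=\big(M(\lambda+c),\ M+2cr-\lambda,\ 2r+4s\big),\qquad F=G-\nabla g.$$

Then $f(x,x+z)=\langle G(x),z\rangle+g(z)=M\Psi+E$, where

$$\Psi=\omega^2-\tfrac14+(\lambda-\tfrac12)z_1,\qquad\omega=z_2+(c+\tfrac12)z_1+\tfrac12,$$

$$E=(2cr-\lambda)z_2+(2r+4s)z_3+(z_3+cz_2)^2+z_1^2.$$

Choose $M$ to be a multiple of $4$ that exceeds both $b$ and $4|E|$ for all $x,x+z\in P$. A termwise estimate of $E$ gives such an $M$ in polynomial time.

The data are integral and $g$ is positive definite. Moreover,

$$\begin{aligned}\langle G(x+z)-G(x),z\rangle&=Mbz_1^2-bz_1z_2+2cz_2^2+2z_2z_3+4z_3^2\\&\ge b(M-b)z_1^2+(2c-\tfrac54)z_2^2+3z_3^2\ \ge\ \|z\|^2,\end{aligned}$$

so $G$ is strongly monotone.

If $z_1=0$, then $\Psi=z_2(z_2+1)$. In particular,

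$$f\big(x,x+(0,0,t)\big)=(2r+4s)t+t^2,\tag{8}$$

$$f\big(x,x+(0,-1,t)\big)=\lambda-r^2+(t-c+r)^2\quad\text{if }s=0.\tag{9}$$

We claim that $x\in C$ is a solution if and only if $s=0$, $r\ge0$ and $\lambda=r^2$.

Let $x$ be a solution. If $s\ge1$, then (8) is negative at $t=-1$, so $s=0$. If $r=-1$, then (8) is negative at $t=1$, so $r\ge0$. Now (9) with $t=c-r$ gives $\lambda\ge r^2$. Since $a<b$, this forces $j\ge0$.

The step $z=(-1,c-r,0)$ is therefore feasible, and it gives $\Psi=r^2-\lambda+\frac14$. If $\lambda\ge r^2+1$, then $M\Psi+E<0$. Hence $\lambda=r^2$.

Conversely, let $s=0$, $r\ge0$ and $\lambda=r^2$, and let $z$ be a feasible integer step. If $z_1=0$ and $z_2\in\{0,-1\}$, then $f(x,x+z)\ge0$ by (8), (9) and $z_3\ge0$. In all other cases it suffices to show that $\Psi\ge\frac14$.

- If $z_1=0$ and $z_2\notin\{0,-1\}$, then $\Psi\ge2$.
- If $z_1=-i\le-1$, then $z_2\le c-r$ gives $\omega\le-r-(c+\frac12)(i-1)\le-ir$. Hence $\Psi\ge(i^2-i)r^2+\frac i2-\frac14\ge\frac14$.
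- If $z_1\ge1$ and $r\ge1$, then $\Psi\ge\frac{z_1}2-\frac14\ge\frac14$.
- If $z_1\ge1$ and $r=0$, then $z_2\ge-1$ gives $\omega\ge cz_1$. Hence $\Psi\ge c^2z_1^2-\frac{z_1}2-\frac14\ge\frac14$.

This proves the claim. Finally, if $0\le r\le c$ and $r^2\equiv a\pmod b$, then $j=(r^2-a)/b$ is an integer in $[0,c^2]$. So (MVI) is solvable exactly when the congruence has a solution in the given range. □

These instances satisfy (B1)–(B4) with $q=g$ and with $\log\kappa$ and $\log L$ polynomial in the input size. Hence, unless P = NP, the factor $\kappa^n$ in (7) cannot be replaced by a polynomial in $\log\kappa$, even for $n=3$.

**Corollary 12** *The following problems are NP-complete.*

(i) *Solvability of* (MVI) *for $n=4$ and $d=0$, with $F$ affine and $g$ convex quadratic, under the order assumptions of* [1]. *That is, $F_i$ and $g$ are nonnegative and increasing on a box in $\mathbb R^4_+$ that contains $C$, and $C$ is cut out of this box by $h_1\le0\le h_2$ with $h_1,h_2$ continuous and increasing.*

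(ii) *Existence of a pure Nash equilibrium for two players with three integer variables each, box constraints, and quadratic costs that are strictly convex in the player's own variables.*

(iii) *The problem in* (ii) *for five players with eleven integer variables in total, restricted to games with a strongly monotone pseudo-gradient.*

*Proof* Membership in NP follows as before. For hardness, let $(F,g,C)$ be an instance from Theorem 11.

(i) Translate $C$ into $\mathbb R^3_+$ and add the coordinate $x_4=T-x_1-x_2-x_3$, where the integer $T$ is large enough that $x_4\ge0$. Let $\sigma=x_1+\dots+x_4$. Put $F_4=0$, and add $A(1+\sigma)$ to $g$ and to each $F_i$. For a sufficiently large $A$ of polynomial length, these functions are nonnegative and increasing on $[0,T]^4$. The solutions are unchanged, because $\sigma$ is constant on the new feasible set $C'$.

No two distinct points of $C'$ are comparable. Hence $C'$ has the required form with

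$$h_1(x)=\min_{y\in C'}\max_i(x_i-y_i),\qquad h_2(x)=\max_{y\in C'}\min_i(x_i-y_i).$$

(ii) The players choose $x,x'\in C$ and minimize $g(x)+\langle F(x'),x\rangle$ and $\|x'-x\|^2$, respectively. The equilibria are the pairs $(x,x)$ in which $x$ solves (MVI).

(iii) The players choose $x',x'',x\in C$ and $u,v\in\{-1,0,1\}$. Put $T=4(c^2+1)$, $\eta=T^{-4}$ and $\tau=\sum_{i=1}^3T^{-i}(x_i-x_i')$. Then $|\tau|\le\frac12$, and $|\tau|>\eta$ whenever $x\ne x'$. The five costs are, in order,

$$\|x'-x''\|^2+\eta\|x'\|^2,\qquad\|x'-x''\|^2+\eta\|x''\|^2,\qquad g(x)+\langle F(x'),x\rangle,$$

$$u(v-\tau)+\eta u^2,\qquad v(\tau-u)+\eta v^2.$$

Since $\eta\|\cdot\|^2<1$ on $C$, the first two players are in equilibrium exactly when $x'=x''$. If $x=x'$, the last two are in equilibrium at $u=v=0$. If $x\ne x'$, their best responses force $u,v\in\{-1,1\}$, $u=-v$ and $v=u$, which is impossible. So the game has an equilibrium exactly when (MVI) has a solution.

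The Jacobian of the pseudo-gradient is block lower triangular for the blocks $(x',x'')$, $x$ and $(u,v)$. Its diagonal blocks have positive definite symmetric parts. Multiply the costs in the second and third blocks by $\delta^2$ and $\delta^4$, which preserves the equilibria. Congruence by $\operatorname{diag}(1,\delta^{-1},\delta^{-2})$ then restores the diagonal blocks and multiplies the original off-diagonal blocks by $\delta$ or $\delta^2$. The game is therefore strongly monotone for a sufficiently small $\delta>0$ of polynomial length. □

## 5 Applications

### 5.1 Strongly monotone games

Let $P$ be a product of polytopes, one for each player. Player $i$ chooses a mixed-integer point $x_i$ of its polytope and minimizes $\theta_i(x)=\phi_i(x)+\psi_i(x_i)$. We assume that $\psi_i$ is convex and Lipschitz and that $\phi_i$ has a Lipschitz gradient. Put

$$f(x,y)=\sum_i\big[\theta_i(y_i,x_{-i})-\theta_i(x)\big],\qquad G=(\nabla_{x_i}\phi_i)_i,\qquad g_0=\sum_i\psi_i.$$

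The solutions of (EP) are the pure Nash equilibria. At an $\varepsilon$-solution, no player can gain more than $\varepsilon$.

**Corollary 13** *Suppose that $G$ is $\mu$-strongly monotone and each $\nabla_{x_i}\phi_i$ is $\nu$-Lipschitz in $x_i$, where $\mu,\nu>0$. Let $\kappa=\max\{1,\nu/(2\mu)\}$, and let $n$ be the total number of integer variables. Then the game has at most $(\lfloor2\kappa\rfloor+1)^n$ pure equilibria. In time* (7), *one can find a pure $\varepsilon$-equilibrium or certify that no pure equilibrium exists.*

*Proof* Take $q=\frac\nu2\|\cdot\|^2$. Strong monotonicity gives (B2). It also makes $\phi_i$ convex in $x_i$, which gives (B4). The quadratic upper bound for a function with a $\nu$-Lipschitz gradient gives $R(x,y)\le q(y-x)$. The remaining bounds hold for a suitable $L$, by Remark 3(iii). Now apply Theorems 5 and 8. □

### 5.2 Nash–Cournot equilibrium model

Suppose that firm $i$ supplies the commodity vector $T_ix_i$ at a convex Lipschitz cost $\psi_i(x_i)$. Prices are $\alpha-B\sum_jT_jx_j$, where $B+B^\top$ is positive semidefinite. The matrix $B$ need not be symmetric, so the game need not have a potential.

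With $\phi_i$ equal to minus the revenue of firm $i$, direct computation gives $R(x,y)=q(y-x)$ for $q(z)=\sum_i\langle BT_iz_i,T_iz_i\rangle$. It also gives

$$\langle G(x+z)-G(x),z\rangle=\Big\langle B\sum_iT_iz_i,\sum_iT_iz_i\Big\rangle+q(z)\ge q(z).$$

Thus Theorem 8 applies with $\kappa=1$, however badly $B$ is conditioned. For a fixed number of integer decisions, the time is polynomial in the numbers of firms and commodities.

Some concave costs are covered too. In the model of [1], firm $j$ faces the price $\alpha_j-\beta_j\sum_ix_i$ with $\beta_j>0$. Suppose that its cost satisfies $-\rho\beta_j\le c_j''\le0$, where $0\le\rho<1$. Dividing its profit by $\beta_j$ gives (MVI) with

$$F_j(x)=\sum_{i\ne j}x_i,\qquad g(x)=\sum_j\Big(x_j^2+\frac{c_j(x_j)-\alpha_jx_j}{\beta_j}\Big).$$

Here $\langle F(z),z\rangle\ge-\|z\|^2$, and the Hessian of $g$ lies between $(2-\rho)I$ and $2I$. Hence (B1)–(B4) hold with $g_1=g$, $q=\|\cdot\|^2$ and $\kappa=1/(1-\rho)$. Shared linear constraints are allowed, in which case the solutions are the normalized equilibria with weights $1/\beta_j$.

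### 5.3 Bertrand equilibrium model

In the second model of [1], firm $j$ sets a price $x_j$ and sells $D_j=\gamma_j-\sigma_jx_j+\sum_{i\ne j}\lambda_{ji}x_i$ at the cost $m_jD_j-d_jD_j^2$. Here $\sigma_j>0$, $\lambda_{ji}\ge0$ and $t_j:=d_j\sigma_j\in[0,\frac12]$. Minimizing the negatives of the profits gives (MVI) with

$$F_j(x)=-(1-2t_j)\sum_{i\ne j}\lambda_{ji}x_i,\qquad g=q+\text{linear},\qquad q(x)=\sum_j\sigma_j(1-t_j)x_j^2.$$

These signs are opposite to those in formula (20) of [1], because the firms maximize profit.

Assume the dominance conditions $\sum_{i\ne j}\lambda_{ji}\le\sigma_j$ and $\sum_{i\ne j}\lambda_{ij}\le\sigma_j$. Then

$$-\langle F(z),z\rangle\le\frac12\sum_j\sum_{i\ne j}\lambda_{ji}\big(z_i^2+(1-2t_j)z_j^2\big)\le q(z).$$

Hence $G=F+\nabla g$ satisfies (B2) with $\kappa=1$. If $n$ of the prices must be integers, there are at most $3^n$ normalized equilibria with equal weights, under arbitrary shared linear constraints. Theorem 8 applies as well.

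## 6 Conclusion

Polynomial solvability for a fixed number of integer variables extends from convex minimization to monotone Lipschitz mixed variational inequalities. It extends further to problems satisfying (B1)–(B4), including smooth strongly monotone games, at a cost $\kappa^n$ whose exponent is optimal in the oracle model. Unless P = NP, neither order monotonicity nor strong monotonicity of the relaxation without a condition bound is sufficient. For arbitrary affine $F$ and convex quadratic $g$, we do not know whether the case of two integer variables is polynomial.
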